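# Approximating Arbitrary Long-Run Dynamics with the Fixed-Strength (1, λ) Evolution Strategy on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic approximation analysis of the $(1,\lambda)$ evolution strategy on convex functions rests on an assumed Liapunov function. We show that for constant mutation strength no such function need exist, and that the long-run motion can approximate any prescribed flow. Let $b$ be a smooth vector field on $\mathbb R^m$ that points inward on and outside the unit sphere.

First, for every $\lambda\ge2$ and all nonincreasing, nonconstant rank weights, there is a smooth strongly convex function on $\mathbb R^{m+2}$ whose small-gain limit equation has a globally attracting disc. On this disc the rescaled equation is as $C^r$-close to $b$ as desired. In $\mathbb R^4$ this gives an objective on which the decreasing-gain algorithm approaches a periodic orbit with probability 1 from every starting point.

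Second, on suitable strongly convex functions on $\mathbb R^d$, with condition number bounded independently of $d$, the unmodified $(1,\lambda)$ strategy with mutation strength of order $1/d$ follows an approximate orbit of $b$ for $e^{cd}$ generations. This holds with high probability, for large $d$ and a suitable set of starting points.

Finally, for $\lambda\ge3$ and decreasing gains, adapting the variance restores a Liapunov function. It gives convergence on every $C^1$ quasiconvex function whose only critical point is a minimizer.

**Keywords**

Evolution strategy, rank-based selection, stochastic approximation, Liapunov function, limit cycle, chaos.

## 1. Introduction

In this work, we study what an evolution strategy can do in the long run on a convex function. Yin, Rudolph, and Schwefel (1996) wrote the $(1,\lambda)$ strategy as a stochastic approximation algorithm with a small parameter $a$. For convex objectives with bounded Hessian, they derived a limit equation driven by the mean selected step $\zeta(x)$. Their error bounds and their with-probability-1 (w.p.1) convergence theorem assume that this equation has a Liapunov function. Whether convexity supplies one was left open.

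One would expect that it does. If offspring are weighted by their function values, the mean step is the negative gradient of a smoothed convex function. For truncation selection in an infinite population, a quantile of the objective improves along the flow (Ollivier, Arnold, Auger, & Hansen, 2017). For constant mutation strength, the standard model problems suggest that the strategy descends and then settles at a residual distance from the optimum (Beyer, 2001).

Later convergence results concern other situations. Akimoto, Auger, and Hansen (2012) treated the limit equation with variance adaptation, globally for quadratics and locally for $C^2$ functions. They also noted that the theory of gradient methods does not apply to it. For non-elitist strategies with step size control, there are global results on scaling-invariant functions (Toure, Auger, & Hansen, 2023) and local results near nondegenerate minima (Gissler, 2026). We know of no published example of a periodic orbit on a convex objective.

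We prove that the strategy need not settle, and that strong convexity excludes no robust type of dynamics. The parameter $a$ of Yin et al. has two roles: it is a gain multiplying the selected step, and it is proportional to $1/d$. We treat both limits, with the mutation strength held constant during the run.

1. **Small gain, fixed dimension.** For every finite population and all nonincreasing, nonconstant weights, any inward-pointing flow on an $m$-dimensional ball is approximated on a globally attracting disc in $\mathbb R^{m+2}$ (Theorem 3.1). Stable cycles occur in dimension four and chaos in dimension five. The random iterates can approach a cycle w.p.1 (Theorem 4.1).
2. **Unit gain, large dimension.** From a suitable set of starting points, the unmodified $(1,\lambda)$ strategy approximately follows any such flow for an exponentially long time (Theorem 5.1).

In both cases the objective is constructed for the given flow, selection rule, and accuracy, and its condition number may be very large. Theorem 4.2 is a positive counterpart for an adapted mutation strength, with $\lambda\ge3$ and decreasing gains.

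The results are in the spirit of Smale's (1976) theorem on competing species. Several ingredients have precedents. Creating a drift from fast oscillations is a device of control theory (Sussmann & Liu, 1991). The approximation of quasiconvex orderings by convex functions goes back to Kannai (1974). The radial drift in Section 5 is the familiar loss term of progress rate theory (Beyer, 2001).

The paper is arranged as follows. Section 2 gives the setup and three lemmas. Section 3 treats the limit equation, Section 4 decreasing gains, and Section 5 the unmodified strategy. Section 6 contains closing remarks, and an appendix proves an approximation lemma.

## 2. Problem Setup

### 2.1 The Algorithm

Fix $\lambda\ge2$ and real weights $w_1\ge\dots\ge w_\lambda$ with $w_1>w_\lambda$. In generation $n$, draw $\lambda$ independent $N(0,I_d)$ vectors. Label them $z_n^{1:\lambda},\dots,z_n^{\lambda:\lambda}$ in increasing order of $f(x_n+\sigma z)$, and set

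$$x_{n+1}=x_n+a_n\sigma\sum_{i=1}^\lambda w_i z_n^{i:\lambda}. \tag{1}$$

The weights $(1,0,\dots,0)$ give $(1,\lambda)$ selection. If also $a_n=1$, we have the *unmodified* $(1,\lambda)$ strategy.

All functions used for ranking will have level sets of Lebesgue measure zero, so ties have probability zero. Except in Sections 4.2 and 5, we choose the unit of length so that $\sigma=1$. The small-gain limit equation is

$$\dot x=\zeta_f(x),\qquad \zeta_f(x)=E\sum_i w_i z^{i:\lambda}. \tag{2}$$

Yin et al. multiply the right side by a scalar $H(f_x(x))$ that is positive away from the minimizer. This only changes the speed along orbits there.

### 2.2 Objectives and Target Fields

Our examples satisfy the following strengthening of Condition (A) of Yin et al.

**(A′)** $f$ is $C^\infty$, and $c_1I_d\le f_{xx}(x)\le c_2I_d$ for all $x$ and some $0<c_1\le c_2<\infty$.

We call a $C^\infty$ vector field $b$ on $\mathbb R^m$ *inward* if $\langle b(X),X\rangle<0$ whenever $|X|\ge1$. Its flow is denoted by $\Theta_t$. After rescaling, any smooth field restricted to a compact set extends to an inward field. Throughout, $K$ is a generic constant and $E_n$ is conditional expectation given the past.

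### 2.3 Three Lemmas

Let $Z\sim N(0,I_d)$ and $F(x,t)=P(f(x+Z)\le t)$. Define

$$k(q)=\lambda(\lambda-1)\sum_{i=1}^{\lambda-1}(w_i-w_{i+1})\binom{\lambda-2}{i-1}q^{i-1}(1-q)^{\lambda-1-i}.$$

This polynomial is positive on $(0,1)$.

**LEMMA 2.1:** *If $\chi(Z)$ is integrable with mean zero, then*

$$E\sum_iw_i\chi(z^{i:\lambda})=\int k(F(x,t))\,E[\chi(Z);\,f(x+Z)\le t]\,F(x,dt).$$

*In particular,*

$$\zeta_f(x)=\int k(F(x,t))\,\nabla_xF(x,t)\,F(x,dt). \tag{3}$$

**PROOF:** Conditioning on one offspring, the left side is $E[\chi(Z)u(F(x,f(x+Z)))]$, where

$$u(q)=\lambda\sum_iw_i\binom{\lambda-1}{i-1}q^{i-1}(1-q)^{\lambda-i}$$

(compare Akimoto et al., 2012). Since $u'=-k$ and $F(x,\cdot)$ is continuous,

$$u(F(x,s))=u(1)+\int_{t\ge s}k(F(x,t))F(x,dt).$$

Apply Fubini's theorem. For (3), note that $E[Z;f(x+Z)\le t]=\nabla_xF(x,t)$. $\square$

**LEMMA 2.2:** *The field $\zeta_f$ is smooth, with bounded derivatives of every order. Let $\pi_x(f,g)$ be the probability that $f$ and $g$ rank two independent $N(x,I_d)$ points differently. For every multi-index $\alpha$,*

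$$|\partial^\alpha(\zeta_f-\zeta_g)(x)|\le K\pi_x(f,g)^{1/2},$$

*where $K$ does not depend on $f$, $g$, or $x$.*

**PROOF:** Write $\zeta_f(x)$ as an integral over the offspring positions $v_1,\dots,v_\lambda$. Their ranks do not depend on $x$, so derivatives fall only on the factors $v_i-x$ and on the Gaussian densities. The integrands for $f$ and $g$ agree outside an event of probability at most $\binom\lambda2\pi_x(f,g)$. Apply the Cauchy–Schwarz inequality. $\square$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\mathcal I=\varphi\circ\Phi^{-1}$.

**LEMMA 2.3:** *Let $C$ be a closed convex set containing $\{|v|\le\rho\}$, and let $q=P(x+Z\in C)$. Then*

$$E[d-|Z|^2-\langle x,Z\rangle;\ x+Z\in C]\ge\rho\,\mathcal I(q).$$

**PROOF:** A change of variables shows that the left side is the derivative of $P(x+Z\in e^hC)$ at $h=0$. For $h>0$, the set $e^hC=C+(e^h-1)C$ contains the $\rho h$-neighborhood of $C$. By the Gaussian isoperimetric inequality (Borell, 1975), this neighborhood has probability at least $\Phi(\Phi^{-1}(q)+\rho h)$. $\square$

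## 3. Universality of the Limit Equation

Let $d=m+2$. Write $x=(p,y)\in\mathbb R^m\times\mathbb R^2$ and, correspondingly, $\zeta_f=(\zeta_f^p,\zeta_f^y)$.

**THEOREM 3.1:** *Fix $\lambda$ and weights as in Section 2.1, an inward field $b$ on $\mathbb R^m$, an integer $r\ge1$, and $\gamma>0$. There are a function $f$ on $\mathbb R^{m+2}$ satisfying (A′) and constants $L>1/\gamma$ and $\tau>0$ with the following properties.*

1. *The subspace $y=0$ is invariant under (2), and*
$$\|\tau\zeta_f^p(L\,\cdot\,,0)-b\|_{C^r(|X|\le1)}<\gamma.$$
2. *We have $\langle y,\zeta_f^y(p,y)\rangle<0$ for $y\ne0$, $\langle p,\zeta_f^p(p,0)\rangle<0$ for $|p|\ge L$, and $\langle x,\zeta_f(x)\rangle\le-1$ outside some ball.*
3. *Every solution of (2) approaches the disc $\mathcal D=\{|p|\le L,\ y=0\}$.*

**REMARK:** Every feature of $b$ that survives small $C^r$ perturbations therefore occurs in (2). Examples are any finite number of sinks for $d=3$, attracting periodic orbits for $d=4$, and horseshoes for $d=5$. The radius of the disc is an arbitrarily large multiple of the mutation strength.

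The objective will be a long valley around $y=0$, with sublevel sets $\{|y|\le S(\varepsilon p,t)\}$. Each of them pulls the parent along a gradient, but (3) weights these pulls in a way that depends on the position. We use this dependence to cancel the contraction caused by convexity and to put $b$ in its place. The next lemma, proved in the appendix, lets us work with convex sublevel sets in place of convex functions.

**LEMMA 3.2:** *Let $g$ be continuous and invariant under rotations of $y$, with bounded convex sublevel sets and null level sets. For every $\rho>0$ there are $R>\rho$ and functions $f_j$ satisfying (A′), with the same invariance, such that $\zeta_{f_j}\to\zeta_g$ in $C^r$ on compact sets and*

$$\max_{|x|\le\rho}f_j<\min_{|x|=R}f_j\quad\text{for all }j.$$

**PROOF OF THEOREM 3.1:** Let $G(s)=1-e^{-s^2/2}$ for $s\ge0$ and $G(s)=0$ for $s<0$. This is the distribution function of the length of a planar standard normal vector. Put

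$$\nu(s)=k(G(s))G'(s)^2,\qquad D[S](X)=\int_{\mathbb R}\nu(S)\,S_t\,\nabla S\,dt,$$

where $S=S(X,t)$ and $\nabla$ acts on $X\in\mathbb R^m$. The function $\nu$ is Lipschitz and integrable. It vanishes at $0$ and is smooth and positive on $(0,\infty)$. Hence there are disjoint open intervals $J_0,J_1$, contained in a compact interval $J\subset(0,\infty)$, with $\nu'>0$ on $J_0$.

*Step 1 (a concave profile with drift $b$).* Choose smooth compactly supported functions of $t$ as follows.

- $\beta_1,\dots,\beta_m$ have disjoint supports in $J_0$, with $\int\nu\beta_j=0$ and $\int\nu'\beta_j^2=2$.
- $\chi\ge0$ is supported in $J_1$, with $\int\nu\chi=1$.
- $\chi_0,\dots,\chi_m$ have disjoint supports in $\{\chi>0\}$, with $\int\nu\chi_j^2=2$.

Set $A_0=\langle X,b(X)\rangle/2$ and $B_0=1$. For $1\le j\le m$, set $A_j=X_j$ and $B_j=b_j(X)/2$. Then

$$\sum_{j=0}^m(B_j\nabla A_j-A_j\nabla B_j)=b. \tag{4}$$

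Define

$$U(X,t)=\sqrt\delta\sum_{j=1}^m\beta_j(t)X_j-\frac\delta2\chi(t)|X|^2+\delta\theta\sum_{j=0}^m\chi_j(t)\Big[A_j\cos\frac t\delta+B_j\sin\frac t\delta\Big].$$

The function $\chi$ is bounded away from zero on the supports of the $\chi_j$. We can therefore fix $\theta>0$ so small that, for all small $\delta$, the function $U(\cdot,t)$ is concave and $|U_t|\le1/2$ on $|X|\le4$. We claim that

$$D[t+U]=\delta\theta^2b+O(\delta^{3/2})\quad\text{in }C^r(|X|\le3). \tag{5}$$

Let $\mathcal N$ be a primitive of $\nu$. Integration by parts and Taylor's formula give

$$D[t+U]=-\int\mathcal N(t+U)\nabla U_t\,dt=\int\nu\nabla U\,dt-\int\nu U\nabla U_t\,dt+O(\delta^{3/2}).$$

Indeed, the remainder integrand is $U^2\nabla U_t$ times a smooth function of $(t,U)$. Together with its $X$-derivatives, it is $O(\delta^{3/2})$ on $J_0$ and $O(\delta^2)$ on $J_1$.

A fixed smooth compactly supported function, integrated against the sine or cosine of $t/\delta$ or $2t/\delta$, gives $O(\delta)$. Consequently,

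$$\int\nu\nabla U\,dt=-\delta X+O(\delta^2).$$

On $J_0$, the disjointness of the supports gives

$$-\int_{J_0}\nu U\nabla U_t\,dt=-\delta\sum_jX_je_j\int\nu\beta_j\beta_j'\,dt=\delta X.$$

On $J_1$ we have $U=O(\delta)$ and

$$\nabla U_t=\theta\sum_j\chi_j\big[\nabla B_j\cos(t/\delta)-\nabla A_j\sin(t/\delta)\big]+O(\delta).$$

Only the squared sines and cosines contribute at order $\delta$, so

$$-\int_{J_1}\nu U\nabla U_t\,dt=\delta\theta^2\sum_j(B_j\nabla A_j-A_j\nabla B_j)+O(\delta^2).$$

These estimates also hold for the $X$-derivatives. Adding them and using (4) proves (5).

*Step 2 (closing the valley).* Let $\omega(X)\in[0,1]$ be smooth, equal to $1$ for $|X|\le3$ and to $0$ for $|X|\ge4$. Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,2]$, $\psi''>0$ on $(2,5)$, and $\psi''=0$ on $[5,\infty)$. Put

$$S(X,t)=t-\psi(|X|)+\omega(X)U(X,t).$$

Then $1/2\le S_t\le3/2$. On $3\le|X|\le4$, the Hessian of $\psi(|X|)$ is positive definite, while that of $\omega U$ is $O(\sqrt\delta)$. Thus $S(\cdot,t)$ is concave on $\mathbb R^m$ for small $\delta$. Moreover,

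$$D[S]=-\psi'(|X|)\frac X{|X|}\int\nu+\int\nu(S)S_t\nabla(\omega U)\,dt.$$

The last integral is uniformly $O(\sqrt\delta)$, so the first term dominates for $|X|\ge3$. For $|X|\le3$, the last integral differs from $D[t+U]$ by at most $K\sqrt\delta\,\psi(|X|)\le K\sqrt\delta\,\psi'(|X|)$. The first term absorbs this error.

By (5) and the inward property of $b$, we can now fix $\delta$ so that, for some $c>0$,

$$\Big\|\frac{D[S]}{\delta\theta^2}-b\Big\|_{C^r(|X|\le1)}<\gamma,\qquad\langle D[S](X),X\rangle\le-c|X|\quad(|X|\ge1). \tag{6}$$

*Step 3 (from the profile to the mean step).* Define $g(p,y)$ by $S(\varepsilon p,g(p,y))=|y|$. This function is continuous and has null level sets. Its sublevel sets $\{|y|\le S(\varepsilon p,t)\}$ are bounded and convex.

Let $F_\varepsilon(X,t)=EG(S(X+\varepsilon Z',t))$, with $Z'\sim N(0,I_m)$. By (3),

$$\varepsilon^{-1}\zeta_g^p(X/\varepsilon,0)=D_\varepsilon(X):=\int k(F_\varepsilon)\,\nabla F_\varepsilon\,\partial_tF_\varepsilon\,dt,$$

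and $D_0=D[S]$.

The functions $F_0$, $\nabla F_0$, and $\partial_tF_0$ are bounded and uniformly Lipschitz in $X$. Hence each of the three factors in the integrand is within $K\varepsilon$ of its value at $\varepsilon=0$. The last two factors have uniformly bounded $L^1(dt)$ norms, since $|\nabla F_\varepsilon|\le K\partial_tF_\varepsilon$. Replacing one factor at a time gives $\sup_X|D_\varepsilon-D_0|\le K\varepsilon$.

We also have $D_\varepsilon\to D_0$ in $C^r(|X|\le1)$. To see this, replace $S$ by $t+\omega U$. This leaves $g$ unchanged where $|\varepsilon p|\le2$. By Lemma 2.2, it changes $D_\varepsilon$ by $O(e^{-c'/\varepsilon^2})$ in $C^r(|X|\le1)$, for some $c'>0$. After the replacement, $\nabla F_\varepsilon$ vanishes for $t\notin J$. For $t\in J$ we have $t+\omega U\in J$, where $G$ is smooth. The integrand is then smooth in $(\varepsilon,X,t)$, which proves the convergence.

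Put $L=1/\varepsilon$ and $\tau=1/(\varepsilon\delta\theta^2)$. By (6), we can fix $\varepsilon<\gamma$ so that $g$ satisfies the estimate in assertion 1 and the second inequality in assertion 2.

*Step 4 (passing to a strongly convex function).* Let $\bar k=\max_{[0,1]}k$, and choose $\rho$ with

$$\rho\int_{1/2}^1k\mathcal I\,dq\ge(d+1)\bar k+1.$$

Take $R$ and $f_j$ from Lemma 3.2. Each $f_j$ has a sublevel set $\{f_j\le t_0\}$ lying between the balls of radii $\rho$ and $R$. Let $q_0=P(|x+Z|\le R)$, so that $F(x,t_0)\le q_0$.

For $t\ge t_0$, Lemma 2.3 gives $\langle x,\nabla_xF\rangle\le d-\rho\mathcal I(F)$. For $t<t_0$, we use $\langle x,\nabla_xF\rangle\le|x|$. Then (3) yields

$$\langle x,\zeta_{f_j}(x)\rangle\le(d+|x|q_0)\bar k-\rho\int_{q_0}^1k\mathcal I\,dq.$$

This is at most $-1$ for $|x|\ge R'$, where $R'\ge L$ does not depend on $j$. On $|x|\le R'$ the fields converge in $C^r$. For large $j$, the function $f=f_j$ therefore satisfies the estimate in assertion 1 and the last two inequalities in assertion 2.

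*Step 5 (attraction to the disc).* Rotational invariance gives $\zeta_f^y(p,0)=0$. For fixed $p$, each nonempty section of a sublevel set of $f$ is a disc centered at $y=0$.

The $N(y,I_2)$ measure of such a disc, if its radius is positive, has a negative radial derivative at $y\ne0$. Indeed, a chord of half-length $h$ parallel to $y$ contributes a positive multiple of $\varphi(h+|y|)-\varphi(h-|y|)<0$. Thus $\langle y,\nabla_yF(x,t)\rangle<0$ for $t>\min f$, and (3) gives the first inequality in assertion 2.

By assertion 2 and LaSalle's principle, every solution is bounded in forward time, and its limit set is a compact invariant subset of $\{y=0\}$. At a point where $|p|$ is maximal on such a set, $\langle p,\zeta_f^p\rangle=0$. The set therefore lies in $\mathcal D$. $\square$

## 4. Algorithms with Decreasing Step Size

In this section the gains are deterministic and satisfy

$$a_n>0,\qquad\sum_na_n=\infty,\qquad\sum_na_n^2<\infty. \tag{7}$$

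We use the following case of the theorem of Robbins and Siegmund (1971). If $V_n,\xi_n\ge0$ are adapted and $E_nV_{n+1}\le(1+Ka_n^2)V_n-\xi_n+Ka_n^2$, then w.p.1 $V_n$ converges and $\sum\xi_n<\infty$.

### 4.1 W.p.1 Convergence to a Cycle

**THEOREM 4.1:** *For every $\lambda$ and all weights as in Section 2.1, there are a function $f$ on $\mathbb R^4$ satisfying (A′) and a nonconstant periodic orbit $\Gamma$ of (2) with the following property. For every $x_0$ and all gains satisfying (7), the set of limit points of (1), with $\sigma=1$, equals $\Gamma$ w.p.1.*

**REMARK:** No $C^1$ function $V$ can satisfy $\langle V_x,\zeta_f\rangle<0$ off a single point, as integration around $\Gamma$ shows. Thus the Liapunov hypothesis of Yin et al. (1996, Theorem 4.1) does not follow from their Condition (A). Taking $V=f$ shows also that, at a fixed mutation strength, $\zeta_f$ need not be a descent direction.

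**PROOF OF THEOREM 4.1:** Apply Theorem 3.1 to

$$b(X)=(\tfrac14-|X|^2)X+(-X_2,X_1).$$

This field is structurally stable on the unit disc. For small $\gamma$, the flow on $\mathcal D$ therefore has one hyperbolic source $x^\circ$ and one periodic orbit $\Gamma$, which attracts every other point of $\mathcal D$.

The function $V(x)=(|x|-R')_+^2$ has a Lipschitz gradient and satisfies $\langle V_x,\zeta_f\rangle\le0$. Hence $E_nV(x_{n+1})\le V(x_n)+Ka_n^2$, and $\{x_n\}$ is bounded w.p.1. Similarly, $|y_n|^2$ converges and $\sum a_n|\langle y_n,\zeta_f^y(x_n)\rangle|<\infty$. By assertion 2 and (7), $y_n\to0$.

Write $x_{n+1}=x_n+a_n(\zeta_f(x_n)+e_n)$. The $e_n$ are martingale differences with uniformly bounded conditional moments of each order. For such a recursion with bounded iterates, the limit set is w.p.1 compact, connected, invariant, and internally chain recurrent (Benaïm, 1999, Sections 4–5). By Step 5 it lies in $\mathcal D$. It is therefore either $\{x^\circ\}$ or $\Gamma$.

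Let $\Pi$ be the spectral projection onto the unstable space at $x^\circ$. By Brandière and Duflo (1996, Theorem 1), convergence to a linearly unstable equilibrium has probability zero if $\liminf E_n|\Pi e_n|>0$ on that event.

The selected step has a density, because for each fixed ranking it is a nonzero linear combination of independent Gaussian vectors. Thus $E[|\Pi e_n|\mid x_n=x]$ is positive. It is continuous in $x$ by the integral representation used in Lemma 2.2. This excludes $\{x^\circ\}$. $\square$

### 4.2 Adapting the Mutation Strength

Now use $(1,\lambda)$ selection at mutation strength $\sigma_n$, and write $z_n=z_n^{1:\lambda}$. Consider the isotropic natural gradient update

$$x_{n+1}=x_n+a_n\sigma_nz_n,\qquad\sigma_{n+1}^2=\sigma_n^2(1+a_nY_n),\qquad Y_n=\frac{|z_n|^2}d-1. \tag{8}$$

Akimoto et al. (2012) studied its limit equation on quadratics, using the function $|x-x^*|^2+d\sigma^2$. If the second term is doubled, Lemma 2.3 makes it a Liapunov function for a much larger class.

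**THEOREM 4.2:** *Let $f$ be $C^1$ with convex sublevel sets, and suppose that its only critical point is a global minimizer $x^*$. Let $\lambda\ge3$, and let the gains satisfy (7) and $a_n\le1/2$. Then, for every $x_0$ and $\sigma_0>0$, the iterates of (8) satisfy $(x_n,\sigma_n)\to(x^*,0)$ w.p.1.*

**PROOF:** Take $x^*=0$. For the vector $z$ selected at state $(x,\sigma)$, let

$$\Delta(x,\sigma)=E[d-|z|^2-\langle x,z\rangle/\sigma].$$

This function is continuous for $\sigma>0$. Every sublevel set above the minimum contains a ball around $0$, so Lemmas 2.1 and 2.3, applied to $f(\sigma\,\cdot)$, give $\Delta>0$. For $V_n=|x_n|^2+2d\sigma_n^2$,

$$E_nV_{n+1}=V_n-2a_n\sigma_n^2\Delta(x_n,\sigma_n)+a_n^2\sigma_n^2E_n|z_n|^2,$$

and the last term is at most $\lambda a_n^2V_n$. Hence, w.p.1, $V_n$ has a finite limit $V_\infty$, and $\sum a_nI_{\{\sigma_n\ge\eta\}}<\infty$ for every $\eta>0$.

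As $\sigma\to0$, the selection approaches that of a linear function, uniformly for $x$ in compact sets that avoid $0$. By Lemma 2.1, $E|z|^2-d$ then tends to

$$\int_0^\infty t\varphi(t)^2\,[k(\Phi(-t))-k(\Phi(t))]\,dt.$$

This is positive, because $k(q)=\lambda(\lambda-1)(1-q)^{\lambda-2}$ is strictly decreasing.

On $\{V_\infty>0\}$, there is therefore an $\eta>0$ such that $E_nY_n\ge\eta$ whenever $n$ is large and $\sigma_n<\eta$. Since $Y_n\ge-1$, it follows that $\sum a_nE_nY_n=\infty$ on this event. The series $\sum a_n(Y_n-E_nY_n)$ and $\sum a_n^2Y_n^2$ converge w.p.1. The inequality $\log(1+s)\ge s-s^2$ for $s\ge-1/2$ now gives $\sigma_n\to\infty$, contradicting the convergence of $V_n$. Thus $V_\infty=0$ w.p.1. $\square$

## 5. The Unmodified Strategy in High Dimension

We return to constant mutation strength and let the best offspring replace its parent:

$$x_{n+1}=x_n+\sigma z_n^{1:\lambda},\qquad\sigma=\sigma_*/d. \tag{9}$$

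Let $p_n$ denote the first $m$ coordinates of $x_n$.

**THEOREM 5.1:** *Fix $\lambda\ge2$, an inward field $b$ on $\mathbb R^m$, and $\gamma,T>0$. There are positive constants $c,c_1,c_2,\sigma_*,\tau$ such that, for all large $d$, the following exist:*

- *a function $f$ on $\mathbb R^d$ satisfying (A′) with constants $c_1,c_2$;*
- *a set $\Omega_d\subset\mathbb R^d$ with nonempty interior, whose projection on the first $m$ coordinates is the closed unit ball.*

*With $N=\lfloor\tau Td\rfloor$ and any $x_0\in\Omega_d$, the iterates of (9) satisfy, with probability at least $1-e^{-cd}$,*

$$|p_{jN+i}-\Theta_{i/(\tau d)}(p_{jN})|<\gamma\qquad\text{for all }0\le i\le N,\ 0\le j\le e^{cd}.$$

**REMARK:** If $b$ has an attracting cycle and $\gamma$ is small, a run started near the cycle goes around it exponentially many times. For $b(p)=p(\frac14-p^2)$, runs started at $p=\pm\frac12$ keep opposite signs for $e^{cd}$ generations. So the strategy can take exponentially long to forget its starting point, although $f$ is strongly convex with condition number bounded in $d$.

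**PROOF OF THEOREM 5.1:** We build an auxiliary system in which only one coordinate needs an arbitrary equation. We then realize it by a convex function and compare it with (9). Auxiliary symbols are local to this proof.

*Step 1 (an oscillator that encodes $b$).* Define polynomials $C_j$ by $C_j(\cos\vartheta)=\cos((j+1)\vartheta)$, and put

$$M(s,p)=1+\sum_{j=1}^mb_j(p)C_j(s).$$

The cosine polynomial $\cos\vartheta\,M(\cos\vartheta,p)$ has mean zero. Its integral from $0$ to $\vartheta$ is therefore $\sin\vartheta\,Q(\cos\vartheta,p)$, where $Q$ is a polynomial in $s$ and $Q-1$ is linear in $b(p)$. Differentiation gives

$$sQ-(1-s^2)Q_s=sM. \tag{10}$$

Let $v=(p,\xi,s)$ range over $B=\{|p|\le2,\ |\xi|\le2,\ |s|\le2\}$. Multiplying $b$ by a small constant only changes the unit of time, so we may assume $M,Q\in[1/2,3/2]$ on $B$. Put $\mathcal E=\xi^2-(1-s^2)Q^2$, and define the system $\dot v=W(v)$ by

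$$\dot p_j=2\alpha C_j(s),\qquad\dot\xi=s,\qquad\dot s=W^s(v):=-\frac{\xi+s\mathcal E}{QM}.$$

By (10), $\mathcal E_s=2sQM$, and hence $\dot{\mathcal E}=-2s^2\mathcal E+O(\alpha)$.

For $\alpha=0$, the solutions on $\{\mathcal E=0\}$ are $(\xi,s)=(Q\sin\vartheta,\cos\vartheta)$ with $\dot\vartheta=1/M$. They have period $2\pi$. Over one period,

$$\int2C_j(s)\,dt=\int_0^{2\pi}2\cos((j+1)\vartheta)\,M\,d\vartheta=2\pi b_j(p),\qquad\int s^2\,dt\ge\frac\pi2.$$

By continuous dependence, for small $\eta$ and $\alpha$, solutions with $|p(0)|\le3/2$ and $|\mathcal E(0)|\le\eta$ stay in the interior of $B$ up to time $2\pi$. They satisfy

$$p(2\pi)=p(0)+2\pi\alpha[b(p(0))+o(1)],\qquad|\mathcal E(2\pi)|\le\tfrac12|\mathcal E(0)|+K\alpha,$$

where $o(1)\to0$ uniformly as $\eta,\alpha\to0$. The first relation is an Euler scheme for $b$. Also, $\Theta_T$ maps the closed unit ball into its interior.

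Fix $\eta$ small, and then $\alpha$ small with $T/(2\pi\alpha)$ an integer. Let $\Omega=\{v\in B:|p|\le1,\ |\mathcal E|\le\eta\}$. Every solution starting in $\Omega$ then has the following property.

**(P)** Up to time $T/\alpha$ it stays in the interior of $B$ and satisfies $|p(t)-\Theta_{\alpha t}(p(0))|<\gamma$. At time $T/\alpha$ it lies in the interior of $\Omega$.

By compactness and Gronwall's inequality, there is $\kappa>0$ such that (P) holds for every curve from $\Omega$ that satisfies $|\dot v-W(v)|\le\kappa$ while in $B$.

*Step 2 (a normalized gradient flow with radial drift).* Put $r_1=R+s$ and add a coordinate $r_2>0$. For $u=(p,\xi,r_1,r_2)$, consider

$$\dot u=-\frac{\nabla g(u)}{|\nabla g(u)|}+\Big(0,\,0,\,\frac R{2r_1},\,\frac\varepsilon{r_2}\Big). \tag{11}$$

We choose $g$ so that (11) imitates $W$. Let

$$\Psi=-2\alpha\sum_jC_j(s)p_j-s\xi+\kappa'(|p|^2+\xi^2),\qquad g_0=s+\delta\Psi,$$

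$$\ell=2(1+s/R)(1+\delta\Psi_s+\delta W^s).$$

Direct substitution gives

$$-\frac{\nabla g_0}\ell+\Big(0,0,\frac R{2r_1}\Big)=\frac\delta\ell\big(-\nabla_{p,\xi}\Psi,\ W^s\big). \tag{12}$$

Fix $\kappa'>0$ small, and then $\delta$ and $1/R$ small, so that the following hold on $B$.

- The field (12) is within $\delta\kappa/4$ of $\delta W/2$.
- $r_1>0$, $\partial_sg_0>1/2$, and $\ell>|\nabla g_0|$.
- The Hessian $g_0''$ is positive definite on $(\nabla g_0)^\perp$.

The last condition is attainable because $(\nabla g_0)^\perp$ tends to the $(p,\xi)$-space as $\delta\to0$, and $\Psi''=2\kappa'I$ on that space. By compactness, $g_0''+(\Lambda/2)\nabla g_0\nabla g_0^{\mathsf T}$ is positive definite on $B$ for some $\Lambda>0$.

Define

$$\rho_*=\frac\ell{\sqrt{\ell^2-|\nabla g_0|^2}}>1,\qquad\beta=\frac\ell{\rho_*^2},\qquad g=g_0(v)+\frac{\beta(v)r_2^2}{2\varepsilon}.$$

Write $\rho=r_2/\varepsilon$, and let $B'=\{v\in B,\ 1/2\le\rho\le1+\max_B\rho_*\}$. On $B'$ we have $\nabla g=(\nabla g_0+O(\varepsilon),\beta\rho)$. Thus (11) gives

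$$\varepsilon\dot\rho=\frac1\rho-\frac{\beta\rho}{\sqrt{|\nabla g_0|^2+\beta^2\rho^2}}+O(\varepsilon).$$

The leading term is strictly decreasing in $\rho$. It vanishes at $\rho=\rho_*(v)$, where the square root equals $\ell$. Meanwhile, $\dot v$ is bounded independently of $\varepsilon$.

Choose $\eta'$ small, and then $\varepsilon$ small. The field (11) then points strictly into the slab $|\rho-\rho_*(v)|\le\eta'$ on its two faces. Inside the slab, (12) gives $|\dot v-\delta W/2|<\delta\kappa/2$. Put

$$\Omega'=\{v\in\Omega,\ |\rho-\rho_*(v)|\le\eta'\},\qquad T'=\frac{2T}{\alpha\delta}.$$

By Step 1, every solution of (11) from $\Omega'$ has the following property.

**(P′)** Up to time $T'$ it stays in the interior of $B'$ and satisfies $|p(t)-\Theta_{tT/T'}(p(0))|<\gamma$. At time $T'$ it lies in the interior of $\Omega'$.

*Step 3 (convexity).* Evaluate the quadratic form $g''+\Lambda\nabla g\nabla g^{\mathsf T}$ at a vector $(e,e_2)$, where $e$ is the $v$-component. Young's inequality bounds it below, on $B'$, by

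$$g_0''(e,e)+\frac\Lambda2\langle\nabla g_0,e\rangle^2-K\varepsilon|e|^2+\Big(\frac\beta{2\varepsilon}-K\Big)e_2^2,$$

with $K$ independent of $\varepsilon$. Fix $\varepsilon$ small. Then $\exp(\Lambda g)$ has a positive definite Hessian on the convex set $B'$ and positive derivatives in $r_1$ and $r_2$. For small $\mu>0$, the same is true of $h_0=\exp(\Lambda g)-\mu|u|^2$.

Take the supremum of the tangent planes of $h_0$ at points of $B'$, evaluated at $(p,\xi,|r_1|,|r_2|)$. This is a Lipschitz convex function on $\mathbb R^{m+3}$. It is even in each $r_i$ and equals $h_0$ on $B'$. Convolve it with a radial mollifier of small support, add $\mu|u|^2$, and call the result $h$.

The function $h$ satisfies (A′), with constants $c_1,c_2$ say, and is even in each $r_i$. Its gradient approximates that of $\exp(\Lambda g)$ on compact subsets of the interior of $B'$. Since $\Omega'$ is compact and the conditions in (P′) are strict, (P′) remains true with $h$ in place of $g$ in (11).

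Split $d=m+1+d_1+d_2$ with $d_1/d_2\to R/(2\varepsilon)$, and define

$$f(p,\xi,y_1,y_2)=h(p,\xi,|y_1|,|y_2|),\qquad y_i\in\mathbb R^{d_i}.$$

Evenness makes $f$ smooth. The eigenvalues of its Hessian are those of $h''$ together with the numbers $h_{r_i}/r_i$, which are averages of $h_{r_ir_i}$. So $f$ satisfies (A′) with the same $c_1,c_2$. Let $u(x)=(p,\xi,|y_1|,|y_2|)$ and $\Omega_d=\{x:u(x)\in\Omega'\}$.

*Step 4 (the random iterates).* Let $c_\lambda>0$ be the expected maximum of $\lambda$ independent standard normal variables. Set

$$\sigma_*=c_\lambda(R+2\varepsilon),\qquad\tau=\frac{T'}{Tc_\lambda\sigma_*}.$$

By symmetry, $u_n=u(x_n)$ is a Markov chain. An offspring changes $(p,\xi)$ by $\sigma$ times a standard normal vector. Its radii satisfy

$$r_i'^2=(r_i+\sigma Z_i)^2+\sigma^2\chi^2_{d_i-1},$$

with independent normal and chi-square variables. Hence

$$\frac{r_i'-r_i}\sigma=\frac{2r_iZ_i+\sigma(Z_i^2+\chi^2_{d_i-1})}{r_i+r_i'}.$$

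These quotients have an exponential moment bounded uniformly in $d$ and $u\in B'$. Since $\sigma d_1\to c_\lambda R$ and $\sigma d_2\to2c_\lambda\varepsilon$, the displacement of an offspring in the $u$-coordinates is

$$\sigma\Big[Z+c_\lambda\Big(0,0,\frac R{2r_1},\frac\varepsilon{r_2}\Big)+o(1)\Big],\qquad Z\sim N(0,I_{m+3}),$$

where $o(1)\to0$ in probability, uniformly on $B'$.

Fix a compact neighborhood $\mathcal K\subset B'$ of the trajectories in (P′) on which $\nabla h\ne0$. The deterministic shift above is common to all offspring. With probability tending to 1, uniformly on $\mathcal K$, the winner is therefore the offspring that minimizes $\langle\nabla h(u),Z\rangle$. The $Z$-vector of that offspring has mean $-c_\lambda\nabla h/|\nabla h|$. By uniform integrability,

$$E_n(u_{n+1}-u_n)=\sigma c_\lambda[\mathcal Y(u_n)+o(1)]$$

uniformly for $u_n\in\mathcal K$, where $\mathcal Y$ is the right side of (11) with $h$ in place of $g$.

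Start in $\Omega'$ and stop on leaving $\mathcal K$. Over $N=O(d)$ steps, the martingale increments are $\sigma=O(1/d)$ times variables with a uniformly bounded exponential moment. By Bernstein's maximal inequality, their partial sums exceed any given tolerance with probability at most $Ke^{-c'd}$, for some $c'>0$.

Outside this event, Gronwall's inequality keeps $u_i$, for $i\le N$, within any prescribed distance of the solution of (11) at time $i\sigma c_\lambda$, provided $d$ is large. We have $N\sigma c_\lambda\to T'$ and $i\sigma c_\lambda T/T'=i/(\tau d)$. By (P′), the chain is not stopped, the asserted estimate holds for $j=0$, and $u_N\in\Omega'$. The Markov property and a union bound over $j$ finish the proof, with $c=c'/3$. $\square$

## 6. Concluding Remarks

At constant mutation strength, smoothness and strong convexity do not give rank-based selection a Liapunov function. Any inward flow can be approximated, both in the small-gain limit and by the unmodified strategy in high dimension. A theory of the long-run motion therefore needs further hypotheses, or a mechanism such as the variance adaptation of Theorem 4.2.

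The motion constructed here takes place where the mutation strength is too large for steady progress. It is consistent with descent results that keep the mutation strength small relative to the gradient, and Theorem 5.1 does not cover such gradient-dependent rules. We have not determined the smallest dimension or the smallest condition number that permits a cycle. We also do not know whether the objective in Theorem 5.1 can be chosen so that runs from every starting point reach the constructed region with high probability.

## Appendix: Approximation by Convex Functions

**PROOF OF LEMMA 3.2:** Let $t_*=\max_{|x|\le\rho}g$, and choose $R$ so that $\{g\le t_*\}\subset\{|x|\le R-1\}$. Let $Z,Z'$ be independent standard normal vectors. Then $g(Z)\ne g(Z')$ w.p.1.

Given $j$, choose levels $t_1<\dots<t_N$ that include $t_*$ and have nonempty sublevel sets $C_i=\{g\le t_i\}$. Take them so that, with probability greater than $1-1/j$, some $t_i$ lies strictly between $g(Z)$ and $g(Z')$. Put

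$$h(x)=\sum_{i=1}^NM^i\operatorname{dist}(x,C_i).$$

This function is convex, Lipschitz, and invariant under rotations of $y$.

If $g(v)\le t_i<g(v')$, then $h(v)=O(M^{i-1})$ as $M\to\infty$, while $h(v')\ge M^i\operatorname{dist}(v',C_i)$ with a positive distance. Hence $h(v)<h(v')$ for large $M$. This holds uniformly for $|v|\le\rho$ and $|v'|=R$. Fix $M$ large enough for this uniform inequality, and so that $h$ and $g$ give $Z,Z'$ the same strict order with probability greater than $1-2/j$.

Now let

$$f_j(x)=Eh(x+\eta Z)+\eta|x|^2.$$

It satisfies (A′), has the required invariance, and tends to $h$ locally uniformly as $\eta\to0$. For small $\eta$, we thus have $\max_{|x|\le\rho}f_j<\min_{|x|=R}f_j$ and $\pi_0(f_j,g)\le3/j$.

A Gaussian change of measure and the Cauchy–Schwarz inequality give $\pi_x(f_j,g)\le e^{|x|^2}(3/j)^{1/2}$. Lemma 2.2 completes the proof. $\square$
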